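\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathfrak b}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\vP}{v(\mathrm P)}

\title{Lowering the limit function in infinite convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hantoute, Kruger and L\'opez obtain strong duality for convex programs with countably many constraints, under the Slater condition, by adding the upper limit of the constraints to the Lagrangian. We study how far this term can be lowered. For lower semicontinuous data on a Banach space of density less than the bounding number $\bb$, in particular on a separable space, it can be replaced on its domain by a lower limit of maxima over finite blocks. The threshold $\bb$ is exact. For a certain linear program on $\ell^1(\bb)$, every nondecreasing Borel function of the constraint values that closes the gap majorizes the upper limit of a bounded sequence, once each entry is repeated a suitable finite number of times. On any nonreflexive space, a Borel family of such functions that gives strong duality for all continuous convex Slater programs has a member that majorizes the supremum, once infinite repetition is allowed. The latter property characterizes nonreflexivity.
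\end{abstract}

\section{Introduction}\label{S1}

This paper deals with the problem
\begin{equation}\tag{P}\label{P}
\inf_{f_k(x)\le0\ (k\in\N)}f_0(x),
\end{equation}
in which $X$ is a real Banach space and $f_0,f_1,\ldots:X\to\R\cup\{+\infty\}$ are proper and convex. Its optimal value is denoted by $\vP$. By the \emph{Slater condition} we mean that
\begin{equation}\label{Sl}
\sup_{k\in\N}f_k(\hat x)<0\quad\text{for some }\hat x\in\dom f_0 .
\end{equation}

With finitely supported multipliers (the Haar dual), condition \eqref{Sl} does not rule out a duality gap, even for linear problems in $\R^2$; see \cite{Kar83} and \cite[Example~1.1]{HKL}. For linear semi-infinite problems, arbitrary positive linear functionals on $\R^\N$ do no better \cite{BMR}. The gap disappears if all the constraints are merged into the single constraint $\sup_kf_k\le0$ \cite[Proposition~3.2]{GV}.

Hantoute, Kruger and L\'opez \cite{HKL} showed that the supremum is needed only at infinity, in the form of the \emph{limit function} $f_\infty:=\limsup_{k}f_k$. Put $\Delta:=\{x\in X\mid\sup_{k\ge0}f_k(x)<+\infty\}$. For $\la\in\ell^1_+$, $\la_\infty\ge0$ and $g:\Delta\to[-\infty,+\infty)$, let
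\[
q(\la,\la_\infty;g):=\inf_{x\in\Delta}\Big(f_0(x)+\sum_{k=1}^\infty\la_kf_k(x)+\la_\infty g(x)\Big).
\]
The series converges in $[-\infty,+\infty)$, and we set $0\cdot(-\infty)=0$. The Lagrangian of \cite{HKL} equals $+\infty$ outside $\Delta$, so \cite[Theorem~3.1]{HKL} states that, if \eqref{Sl} holds and $\vP$ is finite, then
\begin{equation}\label{HKL}
\vP=\max_{\la\in\ell^1_+,\ \la_\infty\ge0}q(\la,\la_\infty;f_\infty).
\end{equation}
The same theorem gives strong duality for the Lagrangian $f_0+\sum_k\la_kf_k^+$ with $\la\in\ell^\infty_+$. The limit function has since been used to make biconjugate relaxations exact \cite{CHL}.

Weak duality survives when $f_\infty$ is replaced by a smaller function, and \eqref{HKL} then becomes a stronger statement. We ask how far one can go. A variant of Karney's example shows that no fixed rule can improve on the upper limit at even one bounded sequence.

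\begin{example}
Let $\Psi:\ell^\infty\to\R$ satisfy $\Psi\le\limsup$. Fix $y\in\ell^\infty$ and put $a:=\limsup_ky_k$. On $\R^3$ take
\[
f_0(u):=-u_2-au_3,\qquad f_k(u):=u_1/k+u_2+y_ku_3\quad(k\in\N).
\]
Then $(0,-1,0)$ is a Slater point, and $\vP=0$ because a subsequence of $(f_k)$ converges pointwise to $-f_0$. Let $g:=\Psi(f_1,f_2,\ldots)$ and suppose that $q(\la,\la_\infty;g)>-\infty$. Testing along the first axis gives $\la=0$, and testing along the second gives $\la_\infty=1$. The point $(0,0,1)$ now shows that the duality gap is at least $a-\Psi(y)$.
\end{example}

The rule must therefore become part of the dual variable. Let $I=(I_j)$ be a partition of $\N$ into consecutive finite intervals, and let $p_k\ge0$ be \emph{weights} for $I$, meaning that $\sum_{k\in I_j}p_k=1$ for all $j$. On $\Delta$ we have
\[
f_{I,p}:=\liminf_{j\to\infty}\sum_{k\in I_j}p_kf_k\quad\le\quad
f_I:=\liminf_{j\to\infty}\max_{k\in I_j}f_k\quad\le\quad f_\infty .
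\]
For lower semicontinuous data, we prove that $f_\infty$ can be replaced in \eqref{HKL} by some $f_I$ whenever the density of $X$ is less than the bounding number $\bb$. This covers all separable spaces. If $X$ is reflexive, $f_\infty$ can be replaced by some $f_{I,p}$ (Theorem~\ref{Tup}).

The main results are two matching lower bounds. They apply to all Lagrangians $f_0+\Phi(f_1,f_2,\ldots)$ in which $\Phi$ is a nondecreasing Borel function on $\R^\N$ with $\Phi(0)\le0$. No convexity, concavity or homogeneity of $\Phi$ is assumed. Below, $y$ is any real sequence bounded from below, and $y\circ\pi:=(y_{\pi(k)})_{k\in\N}$.
\begin{enumerate}
\item On $\ell^1(\bb)$ there is a linear problem satisfying \eqref{Sl} such that every $\Phi$ closing the gap obeys $\Phi(y\circ\pi)\ge\limsup_iy_i$ for some finite-to-one map $\pi$ depending only on $\Phi$ (Theorem~\ref{Tb}). Thus, up to finite repetition of the constraints, the limit function of \cite{HKL} cannot be lowered in general Banach spaces.
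\item Given a nonreflexive space and a Borel family of functions $\Phi$, there is a problem with continuous data satisfying \eqref{Sl} such that every member closing the gap obeys $\Phi(y\circ\pi)\ge\sup_iy_i$ for some map $\pi$ depending only on $\Phi$ (Theorem~\ref{Tnr}). The problem is linear if the space is separable.
\end{enumerate}
When every constraint is listed infinitely often, $f_\infty$ turns into $\sup_kf_k$. By (ii), this degeneration cannot be avoided in a nonreflexive space by designing a different monotone Borel Lagrangian.

The reflexive half of Theorem~\ref{Tup} is a version of the known sequential multiplier theory \cite{Thi97,JLD03,DJL05}, and is included to show that (ii) is sharp. The closest obstructions we know of are those of Silber \cite{Sil} and Ostrovskii \cite{Ost}. By the latter, the dual of every nonreflexive space contains convex sets whose weak$^*$ closure is reached only after an arbitrarily large countable number of passages to bounded weak$^*$ limits. Those results concern one limiting procedure, whereas (ii) identifies what any monotone Borel procedure must contain. Like them, we rely on the basic sequences of Singer and Pe\l czy\'nski. The cardinal $\bb$ enters through the theory of meagre filters, due to Solomon, Simon and Talagrand; see \cite[Section~9]{Bla} and \cite{Tal}.

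\paragraph{Notation and preliminaries}
We write $\N=\{1,2,\ldots\}$, $[n,m):=\{k\in\N\mid n\le k<m\}$ and $t^+:=\max\{t,0\}$. The least cardinality of a dense subset of $X$ is $\dens X$. An \emph{interval partition} is a sequence $I_j=[n_j,n_{j+1})$ with $1=n_1<n_2<\cdots$, and $\pi_I:\N\to\N$ is the map equal to $j$ on $I_j$. For $S\subset\N$ and $a,b\in\R$, the sequence $w(S,a,b)$ equals $a$ on $S$ and $b$ elsewhere. The characteristic function of a set $S$ is $1_S$. The spaces $\R^\N$, $\N^\N$ and $2^\N$ carry their product topologies, and $2^\N$ is identified with the family of subsets of $\N$. Sequences are ordered coordinatewise.

The \emph{bounding number} $\bb$ is the least cardinality of a set of functions $\N\to\N$ that are not all eventually majorized by one function. One has $\aleph_1\le\bb\le2^{\aleph_0}$.

The following classical facts are used.
\begin{enumerate}[label={\rm(F\arabic*)}]
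\item\label{F1} A nonempty Borel subset of a Polish space is a continuous image of $\N^\N$. If uncountable, it is Borel isomorphic to $2^\N$ \cite[13.7, 15.6]{Kec}.
\item\label{F2} A Borel subset of $2^\N$ that is invariant under finite changes is meagre or comeagre \cite[8.47]{Kec}.
\item\label{F3} If $\mathcal G\subset2^\N$ is comeagre, there are $S_0\subset\N$ and an interval partition $I$ such that $\mathcal G$ contains every set agreeing with $S_0$ on infinitely many $I_j$ \cite[Theorem~5.2]{Bla}.
\item\label{F4} A nonreflexive space $X$ contains a bounded basic sequence $(e_i)$ such that $\langle e^*,e_i\rangle=1$ for some $e^*\in X^*$ and all $i$ \cite{Sin,Pel}.
\item\label{F5} If the maximum of finitely many real convex functions on a convex set is nonnegative, then so is some convex combination of them \cite{FGH}.
\end{enumerate}

Section~\ref{S2} contains the combinatorial tools. The improvements of \eqref{HKL} are proved in Section~\ref{S3} and the lower bounds in Section~\ref{S4}. Section~\ref{S5} sums up.

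\section{Interval partitions}\label{S2}

Following the terminology used for filters in \cite{Bla}, we call a family $\mathcal A$ of subsets of $\N$ \emph{feeble} if there is an interval partition $I$ such that each member of $\mathcal A$ meets all but finitely many $I_j$. A family consisting of one infinite set is feeble. Given $I$, let $u_I(n)$ be the least $m$ such that $[n,m)$ contains an interval of $I$. The function $u_I$ is nondecreasing.

The next two lemmas are known. They go back to Solomon and Simon, respectively (see \cite[Section~9]{Bla}), and we recall the short proofs.

\begin{lemma}\label{Ladd}
A union of fewer than $\bb$ feeble families is feeble.
\end{lemma}

\begin{proof}
Choose a partition $I$ for each family, and a function $u$ with $u(n)>n$ that eventually majorizes every $u_I$. Put $n_1:=1$ and $n_{j+1}:=u(n_j)$. For each chosen $I$, all but finitely many intervals $[n_j,n_{j+1})$ contain an interval of $I$.
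\end{proof}

\begin{lemma}\label{LSimon}
Some free ultrafilter on $\N$ has a subfamily of cardinality at most $\bb$ that is not feeble.
\end{lemma}

\begin{proof}
Let $u_\xi$ $(\xi<\bb)$ be nondecreasing functions with no common eventual majorant. We construct sets $S_\xi$ so that all \emph{cells} are infinite. A cell is a finite intersection of sets $S_\eta$ or $\N\setminus S_\eta$ with distinct indices $\eta$. At stage $\xi$ there are fewer than $\bb$ cells. By Lemma~\ref{Ladd}, each of them meets all but finitely many intervals $[n_j,n_{j+1})$ of one partition. After merging intervals we may assume $n_{j+1}\ge u_\xi(n_j)$ for all $j$. Let $S_\xi$ be the union of the intervals with even $j$. The new cells are again infinite.

Suppose that both $\{S_\xi\}_{\xi<\bb}$ and $\{\N\setminus S_\xi\}_{\xi<\bb}$ are feeble. Then one partition $I$ serves for both. Fix $\xi$, with its numbers $n_j$. For large $j$, the interval $[n_j,n_{j+1})$ contains no interval of $I$, that is, $n_{j+1}<u_I(n_j)$. Hence, for large $j$ and $n\in[n_j,n_{j+1})$,
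\[
u_\xi(n)\le u_\xi(n_{j+1})\le n_{j+2}\le u_I(u_I(n)).
\]
This contradicts the choice of the $u_\xi$. So one of the two families is not feeble. Its finite intersections are infinite, and it therefore lies in a free ultrafilter.
\end{proof}

The next proposition shows that convexity produces feeble families, even though they may have continuum many members. Its proof adapts the idea of Kechris's dichotomy for $\sigma$-bounded sets \cite{Kec77}.

\begin{proposition}\label{Pfeeble}
Let $\dens X<\bb$, let $Y\subset X$ be closed and convex, and let $M>0$. Suppose that $g_k:Y\to(-\infty,M]$ $(k\in\N)$ are convex and lower semicontinuous, and that
\begin{equation}\label{pos}
\inf_{x\in Y}\ \limsup_{k\to\infty}g_k(x)>0 .
\end{equation}
Then the sets $A_x:=\{k\in\N\mid g_k(x)>0\}$ $(x\in Y)$ form a feeble family.
\end{proposition}

\begin{proof}
Call $E\subset Y$ \emph{small} if $\{A_x\mid x\in E\}$ is feeble, and \emph{large} otherwise. By Lemma~\ref{Ladd}, a union of fewer than $\bb$ small sets is small. Since $X$ is covered by fewer than $\bb$ closed balls of any given radius, every large closed set has large closed subsets of arbitrarily small diameter.

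For closed $E\subset Y$ and $n<m$, the set
\[
E[n,m):=\{x\in E\mid g_k(x)\le0\text{ for all }k\in[n,m)\}
\]
is closed. Say that $n$ is \emph{free} for $E$ if $E[n,m)$ is large for every $m>n$. We claim that a large closed set $E$ has infinitely many free numbers. Otherwise, there are $m_1<m_2<\cdots$ such that every $E[m_j,m_{j+1})$ is small. The union of these sets is small. So is its complement in $E$, because there $A_x$ meets every $[m_j,m_{j+1})$. This would make $E$ small.

Suppose that $Y$ is large, and fix $N\ge2$. Put $E_1=\dots=E_N:=Y$ and choose numbers $n_1<\dots<n_N$ free for $Y$. For $s>N$, choose recursively a large closed set
\[
E_s\subset E_{s-N}[n_{s-N},n_{s-1})
\]
of diameter at most $1/s$, and then a number $n_s>n_{s-1}$ free for $E_s$. This is possible because $n_{s-N}$ is free for $E_{s-N}$. Large sets are nonempty, so completeness gives points $x_i\in\bigcap_{l\ge0}E_{i+lN}$ for $i=1,\ldots,N$.

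Let $k\ge n_N$, say $k\in[n_{t-1},n_t)$ with $t>N$. Then $k\in[n_{s-N},n_{s-1})$ for $s=t+1,\ldots,t+N-1$. Hence $g_k(x_i)\le0$ for all $i\not\equiv t\pmod N$, and convexity yields
\[
g_k\Big(\frac{x_1+\dots+x_N}N\Big)\le\frac MN\qquad(k\ge n_N).
\]
For large $N$ this contradicts \eqref{pos}.
\end{proof}

\section{Duality with smaller limit functions}\label{S3}

In this section we lower $f_\infty$ without changing the multipliers or the value of the dual function. The Slater condition is not needed for this step.

\begin{theorem}\label{Tup}
Let $f_0,f_1,\ldots$ be proper, convex and lower semicontinuous, and let $\la\in\ell^1_+$, $\la_\infty\ge0$.
\begin{enumerate}
\item If $\dens X<\bb$, then $q(\la,\la_\infty;f_I)=q(\la,\la_\infty;f_\infty)$ for some interval partition $I$.
\item If $X$ is reflexive, then $q(\la,\la_\infty;f_{I,p})=q(\la,\la_\infty;f_\infty)$ for some interval partition $I$ and weights $p$.
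\end{enumerate}
\end{theorem}

\begin{proof}
Only the inequalities ``$\ge$'' require proof. Put $\gamma:=q(\la,\la_\infty;f_\infty)$. We may assume that $\Delta\ne\emptyset$, $\la_\infty>0$ and $\gamma>-\infty$. Then $\gamma$ is finite, and both $f_\infty$ and $h:=f_0+\sum_k\la_kf_k$ are finite on $\Delta$.

Since $h$ need not be lower semicontinuous, we approximate it. The closed convex sets $\Delta_r:=\{x\mid f_k(x)\le r\text{ for all }k\ge0\}$ $(r\in\N)$ increase to $\Delta$. Choose $m_r\to\infty$ with $r\sum_{k>m_r}\la_k\to0$, and put
\[
h_r:=f_0+\sum_{k=1}^{m_r}\la_kf_k+r\sum_{k>m_r}\la_k .
\]
Then $h_r\to h$ pointwise on $\Delta$. On $\Delta_r$, the function $h_r$ is finite, convex, lower semicontinuous and bounded from above, and $h_r\ge h$. Consequently, the functions
\[
g_{r,k}:=h_r+\la_\infty f_k-\gamma+1/r\qquad(k\in\N)
\]
are finite, convex, lower semicontinuous and uniformly bounded from above on $\Delta_r$, and
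\begin{equation}\label{grk}
\limsup_{k\to\infty}g_{r,k}(x)\ge1/r\qquad(x\in\Delta_r).
\end{equation}

(i) Apply Proposition~\ref{Pfeeble} for each $r$, and then Lemma~\ref{Ladd}. We get one partition $I$ such that, for all $r$ and $x\in\Delta_r$, the inequality $\max_{k\in I_j}g_{r,k}(x)>0$ holds for all large $j$. Therefore
\[
h_r(x)+\la_\infty f_I(x)\ge\gamma-1/r\qquad(x\in\Delta_r).
\]
It remains to fix $x\in\Delta$ and let $r\to\infty$.

(ii) The sets $K_j:=\{x\in\Delta_j\mid\|x\|\le j\}$ are convex and weakly compact. Put $n_1:=1$. Given $n_j$, the relatively weakly open sets $\{x\in K_j\mid g_{j,k}(x)>0\}$ $(k\ge n_j)$ cover $K_j$ by \eqref{grk}. Choose $n_{j+1}>n_j$ so that those with $k\in I_j:=[n_j,n_{j+1})$ already cover it. By \ref{F5}, there are $p_k\ge0$ $(k\in I_j)$ with sum $1$ such that
\[
h_j(x)+\la_\infty\sum_{k\in I_j}p_kf_k(x)\ge\gamma-1/j\qquad(x\in K_j).
\]
Each $x\in\Delta$ lies in $K_j$ for all large $j$, and we pass to the lower limit.
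\end{proof}

Together with \eqref{HKL}, this gives the following.

\begin{corollary}\label{Cup}
Let $f_0,f_1,\ldots$ be proper, convex and lower semicontinuous, let \eqref{Sl} hold, and let $\vP$ be finite. Then
\begin{align*}
\vP&=\max_{\la,\,\la_\infty,\,I}\ q(\la,\la_\infty;f_I)&&\text{if }\dens X<\bb,\\
\vP&=\max_{\la,\,\la_\infty,\,I,\,p}\ q(\la,\la_\infty;f_{I,p})&&\text{if $X$ is reflexive.}
\end{align*}
\end{corollary}

\begin{remark}
The function $f_I$ need not be convex, but Theorem~\ref{Tup}(i) has an equivalent form with convex Lagrangians. Indeed, $f_I$ is the pointwise minimum of the convex functions $\limsup_{k\in S}f_k$, where $S$ runs over the unions of infinitely many intervals $I_j$. So the upper limit in \eqref{HKL} may be taken along any such $S$, however sparsely its intervals are chosen.
\end{remark}

\section{Lower bounds}\label{S4}

From now on the functions $f_k$ are real-valued, and $F(x):=(f_k(x))_{k\in\N}$. A \emph{generalized multiplier} is a nondecreasing function $\Phi:\R^\N\to[-\infty,+\infty]$ with $\Phi(0)\le0$. Its dual value
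\[
q(\Phi):=\inf_{x\in X}\big(f_0(x)+\Phi(F(x))\big)
\]
satisfies $q(\Phi)\le\vP$. A \emph{Borel scheme} is a family $(\Phi_\theta)_{\theta\in\Theta}$ of generalized multipliers, indexed by a nonempty Borel subset $\Theta$ of a Polish space, such that $(\theta,y)\mapsto\Phi_\theta(y)$ is Borel.

The Haar dual, the supremum dual of \cite{GV} and both duals of \cite{HKL} are Borel schemes, with $\la$ regarded as a point of $\R^\N$. So are the two duals in Corollary~\ref{Cup}. The first of them, the \emph{block maximum scheme}, consists of the functions
\begin{equation}\label{blk}
\Phi(y)=\sum_{k=1}^\infty\la_ky_k+\la_\infty\liminf_{j\to\infty}\max_{k\in I_j}y_k\quad\text{if }\sup_ky_k<+\infty,
\end{equation}
with $\Phi(y)=+\infty$ otherwise. The \emph{block average scheme} has $\sum_{k\in I_j}p_ky_k$ in place of the maximum.

The first lower bound uses a single problem against all Borel multipliers. The category argument in its proof is the one behind Talagrand's description of meagre filters \cite{Tal}.

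\begin{theorem}\label{Tb}
Let $X=\ell^1(\Gamma)$ with $|\Gamma|\ge\bb$, or $X=\ell^\infty$. There are $f_0,f_1,\ldots\in X^*$ of norm at most $1$ such that \eqref{Sl} holds, $\vP=0$ is attained, and the following is true. For every Borel generalized multiplier $\Phi$ with $q(\Phi)>-\infty$, there is an interval partition $I$ such that
\begin{equation}\label{lb1}
\Phi(y\circ\pi_I)\ge\limsup_{j\to\infty}y_j+q(\Phi)\quad\text{for all $y\in\R^\N$ bounded from below.}
\end{equation}
\end{theorem}

\begin{proof}
Take a free ultrafilter $\mathcal U$ and a family $\mathcal A\subset\mathcal U$ as in Lemma~\ref{LSimon}. Enlarging $\mathcal A$, we may assume that it contains $\N$ and is closed under removal of finite sets. There is a linear operator $T:X\to\ell^\infty$ of norm $1$ whose range contains $1_S$ for all $S\in\mathcal A$. For $X=\ell^\infty$ take the identity, and for $X=\ell^1(\Gamma)$ map the unit vectors onto these sequences. Define
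\[
f_k(x):=(Tx)_k\quad(k\in\N),\qquad f_0(x):=-\lim_{k\to\mathcal U}(Tx)_k .
\]
A point with $Tx=-1_\N$ is a Slater point. The origin is feasible and $f_0\ge0$ on the feasible set, so $\vP=0$ is attained.

Let $\Phi$ be as in the statement, and put $\Psi:=\Phi-q(\Phi)$. Then $\Psi(Tx)\ge-f_0(x)$ for all $x$. For $S\in\mathcal A$, the sequence $w(S,a,b)$ lies in the range of $T$ and has $\mathcal U$-limit $a$. Hence $\mathcal A$ is contained in
\[
\mathcal G:=\big\{S\subset\N\mid\Psi\big(w(S\setminus[1,n),a,b)\big)\ge a\text{ for all $n\in\N$ and all rationals }b<a\big\}.
\]
The family $\mathcal G$ is Borel. Since $\Psi$ is nondecreasing, $\mathcal G$ is closed under supersets and under finite changes. By \ref{F2}, it is meagre or comeagre.

Suppose that $\mathcal G$ is meagre, and let $S_0$ and $I$ be given by \ref{F3} for its complement. As $\mathcal A$ is not feeble, some $S\in\mathcal A$ misses infinitely many intervals $I_j$. Add to $S$ the points of $S_0$ in those intervals. The resulting set belongs both to $\mathcal G$ and to its complement, which is absurd.

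Thus $\mathcal G$ is comeagre. Now let $S_0$ and $I$ be given by \ref{F3} for $\mathcal G$. For every infinite $J\subset\N$ we have $S_0\cap\pi_I^{-1}(J)\in\mathcal G$, and hence $\pi_I^{-1}(J)\in\mathcal G$. Let $y$ be bounded from below, and take rationals $a<\limsup_jy_j$ and $b<\min\{a,\inf_jy_j\}$. The set $J:=\{j\mid y_j\ge a\}$ is infinite, and $y\circ\pi_I\ge w(\pi_I^{-1}(J),a,b)$. Therefore $\Psi(y\circ\pi_I)\ge a$, which proves \eqref{lb1}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Baire category shows how abrupt the change at density $\bb$ is. Given an interval partition and $\eps>0$, a generic $y\in[0,1]^\N$ is above $1-\eps$ on infinitely many whole intervals and below $\eps$ on infinitely many others. So the block term in \eqref{blk} generically equals $\liminf_ky_k=0$. In contrast, every Borel multiplier with $q(\Phi)=0$ in Theorem~\ref{Tb} generically satisfies $\Phi(y)\ge\limsup_ky_k=1$.
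\item Formula \eqref{HKL} holds without lower semicontinuity. In that generality, the lower bound \eqref{lb1} applies to every infinite-dimensional Banach space, with possibly discontinuous linear $f_k$. Such a space has algebraic dimension at least $2^{\aleph_0}$, so the proof can be run with a linear surjection $T:X\to\ell^\infty$.
\end{enumerate}
\end{remark}

We turn to continuous data on an arbitrary nonreflexive space. The next lemma represents integrals of Borel functions by continuous linear functionals on a closed cone.

\begin{lemma}\label{Lcone}
Let $X$ be nonreflexive, let $Z$ be a nonempty Polish space, and let $h_k:Z\to[-1,1]$ $(k\ge0)$ be Borel. There are a closed convex cone $C\subset X$ and functionals $x_k^*\in X^*$ $(k\ge0)$ with the following properties.
\begin{enumerate}
\item For each $x\in C$ there is a finite nonnegative Borel measure $\nu$ on $Z$ such that $\langle x_k^*,x\rangle=\int h_k\,d\nu$ for all $k$.
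\item For each $z\in Z$ there is $x_z\in C$ such that $\langle x_k^*,x_z\rangle=h_k(z)$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \ref{F1} to the graph of $z\mapsto(h_k(z))_{k\ge0}$. This gives a continuous surjection $\rho:\N^\N\to Z$ such that all $h_k\circ\rho$ are continuous. Measures can be pushed forward by $\rho$, so we may assume that $Z=\N^\N$ and that the $h_k$ are continuous.

For $n\ge0$ and $\tau\in\N^n$, let $[\tau]$ be the cylinder of sequences beginning with $\tau$. Arrange the functions
\[
2^{-n}1_{[\tau]}\quad(n\ge0,\ \tau\in\N^n),\qquad 2^{-k}(1+h_k),\quad2^{-k}(1-h_k)\quad(k\ge0)
\]
in a sequence $(\varphi_i)$. They are continuous and nonnegative, and $\sum_i\varphi_i\equiv6$. Take $(e_i)$ and $e^*$ from \ref{F4}. For a finite nonnegative Borel measure $\nu$ on $Z$, the series
\[
R\nu:=\sum_{i=1}^\infty\Big(\int\varphi_i\,d\nu\Big)e_i
\]
converges absolutely. Let $C$ be the convex cone of all vectors $R\nu$. Extend the coefficient functionals of $(e_i)$ to elements of $X^*$. Each $h_k$ is a linear combination of two functions $\varphi_i$, and we let $x_k^*$ be the same combination of the corresponding functionals. Then (i) holds, and (ii) holds with $x_z:=R\delta_z$.

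It remains to show that $C$ is closed. Let $R\nu_m\to x$ and put $a_i^m:=\int\varphi_i\,d\nu_m$. Since $(e_i)$ is basic, $x=\sum_ia_ie_i$ with $a_i=\lim_ma_i^m\ge0$. Applying $e^*$ gives $\sum_ia_i=\lim_m\sum_ia_i^m$. All terms are nonnegative, so $a^m\to a$ in $\ell^1$.

In particular, for each $n$ the vectors $(\nu_m([\tau]))_{\tau\in\N^n}$ converge in $\ell^1(\N^n)$. Their limits $c_\tau$ therefore satisfy $c_\tau=\sum_{l\in\N}c_{(\tau,l)}$. By Kolmogorov's extension theorem, there is a finite nonnegative Borel measure $\nu$ with $\nu([\tau])=c_\tau$ for all $\tau$. Every open set $G$ is a countable disjoint union of cylinders, so $\nu(G)\le\liminf_m\nu_m(G)$ by Fatou's lemma. Also $\nu_m(Z)\to\nu(Z)$. The portmanteau theorem now gives $a_i=\int\varphi_i\,d\nu$ for all $i$, that is, $x=R\nu$.
\end{proof}

In the second lower bound the problem depends on the scheme. It is obtained by a diagonal argument in which each multiplier of the scheme is tested at a primal point that encodes this multiplier.

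\begin{theorem}\label{Tnr}
Let $X$ be nonreflexive and let $(\Phi_\theta)_{\theta\in\Theta}$ be a Borel scheme. There are $f_0\in X^*$ and continuous sublinear functions $f_k$ $(k\in\N)$ such that \eqref{Sl} holds, $\vP=0$ is attained, and the following is true. For every member $\Phi$ of the scheme with $q(\Phi)>-\infty$, there is a surjection $\pi:\N\to\N$ such that
\begin{equation}\label{lb2}
\Phi(y\circ\pi)\ge\sup_{i\in\N}y_i+q(\Phi)\quad\text{for all $y\in\R^\N$ bounded from below.}
\end{equation}
If $X$ is separable, all $f_k$ can be chosen in $X^*$.
\end{theorem}

\begin{proof}
\emph{Step 1: the diagonal function.} Put $K:=2^\N$. By \ref{F1}, applied to $\Theta\times\R$, the functions $\Phi_\theta+c$ $(\theta\in\Theta,\ c\in\R)$ can be indexed as $(\Psi_z)_{z\in K}$ so that $(z,y)\mapsto\Psi_z(y)$ is Borel.

A continuous map $K\to\N$ is determined by finitely many clopen sets and values, so there are only countably many such maps. List them as $\sigma_1,\sigma_2,\ldots$, each infinitely often. For $z\in K$ define $\pi_z(k):=\sigma_k(z)$. The list includes the constant maps, so $\pi_z$ is a surjection.

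For $i\in\N$, put
\[
B_i:=\big\{z\in K\mid\Psi_z\big(w(\pi_z^{-1}(i),a,b)\big)<a\text{ for some rationals }b<a\big\}.
\]
This set is Borel, because $z\mapsto w(\pi_z^{-1}(i),a,b)$ is continuous. Let $\sigma(z)$ be the least $i$ with $z\in B_i$, and let $\sigma(z):=1$ if there is no such $i$. The map $\sigma:K\to\N$ is Borel, and
\begin{equation}\label{diag}
z\notin B_{\sigma(z)}\quad\Longrightarrow\quad z\notin B_i\ \text{ for all }i\in\N .
\end{equation}

\emph{Step 2: the problem.} Let $Z$ be $K$ together with two isolated points, denoted by $+$ and $-$. Put $h_k(\pm):=\pm1$ for all $k\ge0$. On $K$, put $h_0:=1$ and $h_k:=1_{\{\sigma_k=\sigma\}}$ $(k\in\N)$. Take $C$, $x_k^*$ and $x_z$ from Lemma~\ref{Lcone}. We may assume that $x_k^*=x_l^*$ whenever $\sigma_k=\sigma_l$.

Choose a countable set $\mathcal D$ of continuous sublinear functions whose pointwise supremum is $0$ on $C$ and $+\infty$ outside $C$. The nonnegative integer multiples of the distance to $C$ will do. If $X$ is separable, the Lindel\"of property gives countably many $x^*\in X^*$ whose half-spaces $\{x^*\le0\}$ intersect in $C$, and we take their nonnegative integer multiples instead. Choose $d_k\in\mathcal D$ so that $(\sigma_k,d_k)$ runs through all pairs of a continuous map and an element of $\mathcal D$. Define
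\[
f_0:=-x_0^*,\qquad f_k:=x_k^*+d_k\quad(k\in\N).
\]
Then $f_k\le x_k^*$ on $C$, and the feasible set is $\{x\in C\mid\langle x_k^*,x\rangle\le0\text{ for all }k\in\N\}$. Since $f_k(x_-)\le-1$ for all $k\in\N$, condition \eqref{Sl} holds.

\emph{Step 3: the optimal value.} Let $x$ be feasible, and let $\nu$ be the measure from Lemma~\ref{Lcone}(i). For every $k\in\N$,
\[
f_0(x)\ge\langle x_k^*-x_0^*,x\rangle=-\nu\big(\{z\in K\mid\sigma_k(z)\ne\sigma(z)\}\big).
\]
Given $\eps>0$, the regularity of $\nu$ provides compact sets $Q_i\subset\sigma^{-1}(i)$ $(i=1,\ldots,n)$ with $\nu(K\setminus\bigcup_iQ_i)<\eps$. These disjoint compact sets can be separated by a clopen partition of $K$. So some $\sigma_k$ equals $i$ on $Q_i$ for each $i\le n$, and $f_0(x)\ge-\eps$. Hence $\vP=0$, attained at the origin.

\emph{Step 4: the estimate.} Let $\Phi$ be a member of the scheme with $q(\Phi)>-\infty$. Choose $z\in K$ with $\Psi_z=\Phi-q(\Phi)$, so that $\Psi_z(F(x))\ge-f_0(x)$ for all $x\in X$. Put $S:=\pi_z^{-1}(\sigma(z))$, and note that $h_k(z)=1_S(k)$ for $k\in\N$. For rationals $b<a$, the point
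\[
x:=(a-b)x_z+b^+x_++(-b)^+x_-\in C
\]
satisfies $f_0(x)=-a$ and $F(x)\le(\langle x_k^*,x\rangle)_{k\in\N}=w(S,a,b)$. By monotonicity, $\Psi_z(w(S,a,b))\ge a$. This means that $z\notin B_{\sigma(z)}$. By \eqref{diag}, $z$ lies in no $B_i$.

Let $y$ be bounded from below and let $i\in\N$. Take rationals $a<y_i$ and $b<\min\{a,\inf_ly_l\}$. Then $y\circ\pi_z\ge w(\pi_z^{-1}(i),a,b)$, and $z\notin B_i$ gives $\Psi_z(y\circ\pi_z)\ge a$. Taking the supremum over $a$ and $i$, we obtain \eqref{lb2} with $\pi:=\pi_z$.
\end{proof}

The two theorems show that neither hypothesis on $X$ in Corollary~\ref{Cup} can be relaxed in the obvious way: beyond them, the gap can be infinite.

\begin{corollary}\label{Cgap}
\begin{enumerate}
\item For the problem of Theorem~\ref{Tb}, every member of the block maximum scheme has dual value $-\infty$.
\item On every nonreflexive space there is a problem with continuous convex data, satisfying \eqref{Sl} and with $\vP=0$, for which every member of the block average scheme has dual value $-\infty$.
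\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\Phi$ be given by \eqref{blk}, and let $I'$ be any interval partition. Choose an infinite $J\subset\N$ so sparse that $S:=\pi_{I'}^{-1}(J)$ misses infinitely many intervals of $I$ and $\sum_{k\in S}\la_k\le1/2$. For $t>0$ and $y:=t1_J$,
\begin{equation}\label{no1}
\Phi(y\circ\pi_{I'})\le t/2,\qquad\limsup_jy_j=t .
\end{equation}
So \eqref{lb1} cannot hold with a finite $q(\Phi)$.

(ii) Apply Theorem~\ref{Tnr} to the block average scheme. Its members satisfy $\Phi(w)+\Phi(-w)\le0$ for all bounded $w$. For $t>0$, $y:=(t,-t,0,0,\ldots)$ and any $\pi$, we thus have
\begin{equation}\label{no2}
\Phi(y\circ\pi)+\Phi((-y)\circ\pi)\le0,\qquad\sup_iy_i+\sup_i(-y_i)=2t .
\end{equation}
So \eqref{lb2} cannot hold with a finite $q(\Phi)$.
\end{proof}

Conversely, Corollary~\ref{Cup} determines the exact range of both lower bounds. Call a scheme \emph{strong on $X$} if every problem \eqref{P} on $X$ with continuous convex data, a Slater point and finite value admits a member $\Phi$ with $q(\Phi)=\vP$. Say that $\Phi$ \emph{reproduces the supremum} if there is $\pi:\N\to\N$ such that $\Phi(y\circ\pi)\ge\sup_iy_i$ for all $y$ bounded from below. Say that it \emph{reproduces the upper limit} if there is an interval partition $I$ such that $\Phi(y\circ\pi_I)\ge\limsup_jy_j$ for all such $y$.

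\begin{corollary}\label{Cchar}
\begin{enumerate}
\item A Banach space $X$ is nonreflexive if and only if every Borel scheme that is strong on $X$ has a member reproducing the supremum.
\item An infinite cardinal $\kappa$ satisfies $\kappa\ge\bb$ if and only if every Borel scheme that is strong on all Banach spaces of density $\kappa$ has a member reproducing the upper limit.
\end{enumerate}
\end{corollary}

\begin{proof}
The ``only if'' parts follow from Theorem~\ref{Tnr} and from Theorem~\ref{Tb} for $\ell^1(\kappa)$, applied to a member with $q(\Phi)=\vP=0$. If $X$ is reflexive, the block average scheme is strong on $X$ by Corollary~\ref{Cup}, and no member reproduces the supremum by \eqref{no2}. If $\kappa<\bb$, the block maximum scheme is strong on all spaces of density $\kappa$, and no member reproduces the upper limit by \eqref{no1}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Up to scaling, repetition and passage to positive parts, reproducing the supremum is also sufficient for strong duality. Suppose that $\Phi$ does so with the map $\pi$. By the supremum duality \cite[Proposition~3.2]{GV}, every problem with real-valued convex data, a Slater point and finite value satisfies
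\[
\vP=\inf_{x\in X}\Big(f_0(x)+t\,\Phi\big((f^+_{\pi(k)}(x))_{k\in\N}\big)\Big)\quad\text{for all large }t .
\]
\item Measurability cannot be omitted. If \eqref{Sl} holds and $\vP$ is finite, the convex function $w\mapsto\inf\{f_0(x)\mid F(x)\le w\}$ on $\ell^\infty$ is continuous at $0$. It therefore has a subgradient $-\mu$ there, with $\mu\ge0$. The multiplier $\Phi(y):=\inf\{\langle\mu,w\rangle\mid w\in\ell^\infty,\ w\ge y\}$ closes the gap. It is linear on $\ell^\infty$, and hence reproduces neither the supremum nor the upper limit.
\item The block maximum scheme is strong on $\ell^1(\aleph_1)$ exactly when $\bb>\aleph_1$. This fails under the continuum hypothesis and holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$ (see \cite{Bla}), so it is independent of ZFC. None of the theorems above uses an additional axiom.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{S5}

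For lower semicontinuous convex data, the limit function in the strong duality theorem of \cite{HKL} can be lowered on $\Delta$ to a lower limit of block averages in reflexive spaces, and to a lower limit of block maxima in spaces of density less than $\bb$. Both thresholds are exact, and the obstructions extend to all Lagrangians $f_0+\Phi(F)$ given by a Borel scheme. In a nonreflexive space, strong duality under the Slater condition forces some multiplier to majorize the supremum after repetition of the constraints. In $\ell^1(\bb)$, it forces some multiplier to majorize the upper limit after finite repetition. These estimates concern sequences bounded from below, and nothing is claimed about Lagrangians that are not monotone in the constraint values.

\end{document}
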